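# ON THE STABILITY OF SLOW CONVERGENCE IN LIMITED MEMORY QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limited memory BFGS method with $m$ stored pairs, exact line searches and no restarts is studied. It is shown to lose the conjugate gradient rate on open sets of strongly convex problems. Let $\kappa\ge 25m^2$ and $(\sqrt\kappa-1)/(\sqrt\kappa+1)<r\le 1-8m/\kappa$. In every dimension $n\ge4m$ there is an open set of functions and starting points on which each iteration after the second reduces the gradient norm by the factor $r$, to within any prescribed tolerance. The condition number is at most $\kappa$, again to within any tolerance. In large dimension, the Hessian at the solution may be any matrix whose eigenvalues fill $[1,\kappa]$ densely enough. Line search errors with a small sum are allowed.

Two results are added for quadratics in $m+2$ variables with exact line searches. Unless the Hessian is a multiple of the identity, limited memory BFGS converges only linearly from almost every conjugate state of its memory. Limited memory DFP can need order $\kappa$ iterations even when started with an empty memory.

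## CHAPTER I. INTRODUCTION

Conjugate gradient methods keep a few vectors, while quasi-Newton methods keep a matrix. Nocedal's thesis [1] examines the methods in between and asks what is gained by storing more updates. Its convergence theorems for these methods rely on periodic restarts. The method that grew out of that work, L-BFGS [2], [3], drops its oldest update instead of restarting. We will show that it can then settle into a slow rate, fixed by its first steps, and that this behavior survives all small perturbations of the problem.

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex, with minimizer $x^*$. We write
$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \rho_k=s_k^Ty_k .$$
The Euclidean norm is $|\cdot|$, and $[a,b,\dots]$ denotes a span. The BFGS update of $H$ by the pair $(s,y)$ is
$$H_+=\Big(I-\frac{sy^T}{\rho}\Big)H\Big(I-\frac{ys^T}{\rho}\Big)+\frac{ss^T}{\rho},\qquad \rho=s^Ty. \tag{1.1}$$

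L-BFGS obtains $H_k$ from $\gamma_kI$ by applying (1.1) with the last $m$ pairs, oldest first. In the first $m$ iterations it uses all available pairs. Then
$$x_{k+1}=x_k-\alpha_kH_kg_k,\qquad g_{k+1}^Ts_k=\mu_k\,g_k^Ts_k. \tag{1.2}$$
The number $\mu_k$ is the line search error, and the search is exact if $\mu_k=0$. The $\gamma_k$ may be chosen in any way from a fixed compact interval $\Gamma\subset(0,\infty)$. This covers the usual choice $\gamma_k=\rho_{k-1}/|y_{k-1}|^2$.

With exact searches on a quadratic, L-BFGS reproduces the conjugate gradient iterates [2], [4]. It then obeys the Chebyshev bound, with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for condition number $\kappa$. On smooth strongly convex functions it converges R-linearly [3].

For $m=1$ and exact searches it is the Hestenes–Stiefel method. Crowder and Wolfe [5] showed by example that this method can converge only linearly after a wrong start. Powell [6] proved that on a quadratic this always happens unless the method terminates.

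Worst-case examples for nonlinear conjugate gradient methods are given in [7]. Kuruzov, Dorofeev and Gasnikov [8] construct trajectories on which exact subspace minimization with a window of length $m$ needs order $(\kappa/m)\log(1/\epsilon)$ steps, for $\kappa$ large compared with $m^2$. A construction of one trajectory leaves open whether the slow behavior persists under perturbation. For the Barzilai–Borwein method, failure of superlinear convergence on open sets is proved in [9]. We know of no open-set result for L-BFGS with general $m$.

Our main result is Theorem 6.1. Let
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<r\le1-\frac{8m}{\kappa}. \tag{1.3}$$
This range is nonempty when $\kappa\ge25m^2$. Let $A$ be any symmetric matrix whose spectrum lies in $[1,\kappa]$ and is sufficiently dense there. We find a function with Hessian $A$ at its minimizer, and with global condition number as close as we wish to $\kappa$, on which L-BFGS converges with a factor as close as we wish to $r$. The same holds for all nearby functions, all nearby starting points, all scalings in $\Gamma$, and all line search errors with a small sum. Thus the Hessian at the solution does not determine the asymptotic rate, even if exceptional problems are disregarded.

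Chapters II to V prepare the proof. It uses a function of a complex variable that the conjugate gradient recurrence conserves. This is a spectral invariant of the kind known for discrete Neumann systems [10], [11]. The comparison of arguments in Lemma 4.4 is borrowed from the inverse theory of Jacobi matrices [12]. Self-similar iterations like that of Chapter III appear in [5] and [8].

Chapter VII treats quadratics in $m+2$ variables. It includes the memoryless DFP method, one of the algorithms whose behavior is left open in [1].

The results have three limits. The neighborhoods come from a compactness argument, and we give no estimate of their size. Line searches with a fixed nonzero tolerance are not covered. We make no claim about almost every starting point in general dimension.

## CHAPTER II. CONJUGACY IN THE LIMITED MEMORY METHOD

Let $f\in C^2$, and let the spectra of all its Hessians lie in a compact interval $J\subset(0,\infty)$. The constants in $O(\cdot)$ and $\asymp$ depend on $m$, $J$, $\Gamma$ and on the number $c$ below. They never depend on $n$ or $k$.

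Each $y_i$ is an average Hessian times $s_i$. Hence $|y_i|\asymp|s_i|$ and $\rho_i\asymp|s_i|^2$. The update satisfies $\|H_+\|=O(\|H\|+1)$ and $H_+^{-1}\le H^{-1}+yy^T/\rho$. So all matrices formed by the method are bounded, and so are their inverses. If $|\mu_k|\le\frac12$, the identity $\rho_k=(1-\mu_k)\alpha_kg_k^TH_kg_k$ gives
$$\alpha_k\asymp1,\qquad |s_k|\asymp|g_k|,\qquad \rho_k\asymp|g_k|^2,\qquad |g_{k+1}|=O(|g_k|). \tag{2.1}$$

We measure the loss of orthogonality among recent gradients by
$$\varepsilon_k=\max_{1\le l\le m}\frac{|g_k^Tg_{k-l}|}{|g_k|^2}. \tag{2.2}$$
On a quadratic with Hessian $A$, the conjugate gradient recurrence can be written as
$$\frac{g_{k+1}}{\rho_k}+\frac{g_{k-1}}{\rho_{k-1}}=\Big(\frac1{\rho_k}+\frac1{\rho_{k-1}}\Big)g_k-\frac{Ag_k}{|g_k|^2}. \tag{2.3}$$
The *residual* of (2.3) is $|g_k|$ times the norm of the difference of its two sides.

**Lemma 2.4** Let $A$ be symmetric with spectrum in $J$, and let $0\le\eta\le\frac12$. Suppose that for $k-m\le i\le k$ the step $s_i$ is an L-BFGS step with
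$$|\mu_i|\le\eta,\qquad |y_i-As_i|\le\eta|s_i|.$$
Suppose also that $|g_{i+1}|\ge c|g_i|>0$ for $k-m\le i<k$. Scale all vectors so that $|g_k|=1$. Then:

(a) $s_j^Ty_i=O(\eta)$ for distinct $i,j$ between $k-m$ and $k$, and $g_j^Ts_i=O(\eta)$ for $k-m\le i<j\le k+1$.

(b) $g_k=\sum_{i=k-m}^kc_{ki}s_i+O(\eta)$, where $c_{ki}=g_k^Ty_i/\rho_i$. Moreover $c_{ki}=O(\varepsilon_k)$ for $k-m\le i\le k-2$.

(c) $g_{k+1}^Tg_k=O(\eta)$, and (2.3) holds with residual $O(\eta+\varepsilon_k)$.

**Proof:** We have $|g_i|\asymp|s_i|\asymp\rho_i\asymp1$ for $k-m\le i\le k$. By the symmetry of $A$, $s_j^Ty_i=s_i^Ty_j+O(\eta)$.

Fix $i$. The line search gives $g_{i+1}^Ts_i=O(\eta)$. Let $i<j\le k$, and assume that $g_j^Ts_i=O(\eta)$ and that $s_l^Ty_i=O(\eta)$ for $i<l<j$. In forming $H_j$, the update with pair $i$ produces a matrix that maps $y_i$ to $s_i$. By (1.1), each later update changes this image by $O(\eta)$. Therefore
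$$s_j^Ty_i=-\alpha_jg_j^TH_jy_i=O(\eta),\qquad g_{j+1}^Ts_i=g_j^Ts_i+y_j^Ts_i=O(\eta).$$
Induction on $j$ proves (a).

By (a), each update used in forming $H_k$ satisfies
$$H_+g_k=Hg_k-\frac{y^THg_k}{\rho}\,s+O(\eta). \tag{2.5}$$
Since $s_k=-\alpha_kH_kg_k$, the vector $g_k$ is within $O(\eta)$ of a combination of $s_{k-m},\dots,s_k$ with bounded coefficients. Multiplying by $y_i^T$ identifies the coefficients up to $O(\eta)$. The last statement of (b) follows from $y_i=g_{i+1}-g_i$.

Parts (a) and (b) give $g_{k+1}^Tg_k=O(\eta)$. Then (b) becomes
$$g_k=\frac{s_{k-1}}{\rho_{k-1}}-\frac{s_k}{\rho_k}+O(\eta+\varepsilon_k).$$
Multiplying by $A$ gives the rest of (c). ///

## CHAPTER III. A SELF-SIMILAR ITERATION

Fix $0<r<1$, and put $N=2m$ and $J=[(1-r)^2,(1+r)^2]$. Define $\omega\in(0,\pi/2)$ by $\cos\omega=r^N$. For $0\le j<N$ let
$$\theta_j=\frac{\omega+2\pi j}{N},\qquad \zeta_j=re^{i\theta_j},\qquad \lambda_j=|1-\zeta_j|^2 .$$

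Regard $\mathbb C^N$ as a real space of dimension $4m$, with inner product $u^Tv=N^{-1}\operatorname{Re}\sum_j u_j\bar v_j$. For every integer $k$ set
$$\hat A=\operatorname{diag}(\lambda_j),\qquad \hat g_k=(\zeta_j^k)_j,\qquad \hat x_k=\hat A^{-1}\hat g_k. \tag{3.1}$$
We call (3.1) the *model*, and define $\hat s_k,\hat y_k,\hat\rho_k$ from it as usual.

**Lemma 3.2** The model has the following properties.

(a) $|\hat g_k|=r^k$, and $\hat g_k^T\hat g_l=0$ for $0<|k-l|<2m$.

(b) $\hat g_k^T\hat s_l=0$ for $k-2m\le l<k$.

(c) $\hat s_k=-\hat g_k+r^2\hat s_{k-1}$, and $\hat\rho_k=r^{2k}$.

(d) Let $H$ be obtained from $\gamma I$ with the model pairs $k-l,\dots,k-1$, where $1\le l\le m$. Then $H\hat g_k=-\gamma\hat s_k$. Thus L-BFGS with exact searches on $\frac12x^T\hat Ax$ continues the model.

**Proof:** The average of $e^{ih\theta_j}$ over $j$ equals $e^{it\omega}$ if $h=tN$ with $t$ an integer. It is zero for all other integers $h$. This proves (a).

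Next use the expansion $(1-r^2)/\lambda_j=\sum_{p\in\mathbb Z}r^{|p|}e^{ip\theta_j}$. For $0\le h\le N$ it gives
$$\frac{1-r^2}{N}\sum_j\frac{\cos h\theta_j}{\lambda_j}=r^h+(r^h+r^{-h})\sum_{t\ge1}r^{tN}\cos t\omega .$$
The last sum equals $(r^N\cos\omega-r^{2N})/|1-r^Ne^{i\omega}|^2$, which is zero by the choice of $\omega$. Hence $\hat g_k^T\hat x_l=r^{2k}/(1-r^2)$ for $k-N\le l\le k$, and (b) follows.

The recurrence in (c) is the identity $\zeta_j^2-(1+r^2-\lambda_j)\zeta_j+r^2=0$. Together with (b), it gives $\hat\rho_k=-\hat g_k^T\hat s_k=|\hat g_k|^2$.

For (d), note that by (b), formula (2.5) holds without an error term. By (a), every update but the last leaves the image $\gamma\hat g_k$ unchanged. The last turns it into $\gamma(\hat g_k-r^2\hat s_{k-1})$. ///

Property (b) extends over twice the length of the memory. This is what will make the model stable.

**Lemma 3.3** The $\lambda_j$ are distinct interior points of $J$, and $\lambda_{\max}/\lambda_{\min}\le8m/(1-r)$.

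**Proof:** The first statement holds because $\omega$ is not a multiple of $\pi$. Put $t=1-r$ and $u=Nt$. Since $\sin\omega\le2N\sin(\omega/2N)$,
$$\lambda_{\min}=t^2+4r\sin^2\frac{\omega}{2N}\ge t^2+\frac{r(1-r^{2N})}{N^2}.$$
If $u\ge1$, this is at least $t/N$. If $u<1$, we use $r\ge1-u/2$ and $r^{2N}\le1/(1+2u)$ to obtain
$$\frac{N\lambda_{\min}}{t}\ge u+\frac{2-u}{1+2u}\ge1 .$$
Finally $\lambda_{\max}\le4$. ///

## CHAPTER IV. A CONSERVED FUNCTION

Let $A$ be symmetric with spectrum in $J$, and put $R=(A-zI)^{-1}$. For vectors $g,h$ and a number $\rho>0$ define
$$\Delta(g,h,\rho)(z)=\Big(\frac12+\frac{g^TRh}{\rho}\Big)^2-\frac{(g^TRg)(h^TRh)}{\rho^2}. \tag{4.1}$$
This is symmetric in $g$ and $h$, and unchanged when $(g,h,\rho)$ is replaced by $(tg,th,t^2\rho)$. We write $\Delta_k=\Delta(g_k,g_{k+1},\rho_k)$. Such functions will be compared in the maximum norm on $-2\le z\le-1$, where $\|R\|\le1$.

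**Lemma 4.2** Under the assumptions of Lemma 2.4, $\|\Delta_k-\Delta_{k-1}\|=O(\eta+\varepsilon_k)$.

**Proof:** Let $g=g_k$ have unit length, and put
$$u=g_{k-1}/\rho_{k-1},\qquad v=g_{k+1}/\rho_k,\qquad a=1/\rho_k+1/\rho_{k-1}.$$
Suppose first that (2.3) holds exactly. Then $u+v=(aI-A)g$, so $R(u+v)=(a-z)Rg-g$. Hence
$$\begin{aligned}\Delta_k-\Delta_{k-1}&=g^TR(v-u)\,\big(1+g^TR(u+v)\big)-(g^TRg)\,(v-u)^TR(u+v)\\&=(g^TRg)\;g^T(v-u).\end{aligned}$$
In general, the residual of (2.3) adds a term $O(\eta+\varepsilon_k)$, because $u$, $v$ and $R$ are bounded. Also $g^T(v-u)=O(\eta+\varepsilon_k)$, by Lemma 2.4(c) and (2.2). ///

For the model, put $M(z)=N^{-1}\sum_j(\lambda_j-z)^{-1}$. Using $2r\cos\theta_j=1+r^2-\lambda_j$ we find
$$\hat g_0^T\hat R\hat g_0=M,\qquad \hat g_1^T\hat R\hat g_1=r^2M,\qquad \hat g_0^T\hat R\hat g_1=\tfrac12\big((1+r^2-z)M-1\big).$$
So at every step of the model the conserved function is
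$$\hat\Delta=-\tfrac14M^2Q,\qquad Q(z)=4r^2-(1+r^2-z)^2. \tag{4.3}$$
Note that $Q>0$ in the interior of $J$.

We now show that this value of $\Delta$ determines the state. The *spectral measure* of a pair $(h_1,h_2)$ is the positive semidefinite $2\times2$ matrix measure $\Sigma$ on $J$ defined by $\int\phi\,d\Sigma_{ij}=h_i^T\phi(A)h_j$.

**Lemma 4.4** Let $\Sigma$ be a finite, real symmetric, positive semidefinite $2\times2$ matrix measure on $J$ with $\Sigma_{11}(J)=1$. Put $F_{ij}(z)=\int(\lambda-z)^{-1}d\Sigma_{ij}(\lambda)$. Suppose that $\rho>0$, that $F_{12}(0)=F_{22}(0)$, and that
$$\big(F_{12}+\rho/2\big)^2-F_{11}F_{22}=\rho^2\hat\Delta\qquad\text{for }-2\le z\le-1.$$
Then $\rho=1$, and $\Sigma$ is the spectral measure of $(\hat g_0,\hat g_1)$.

**Proof:** By analytic continuation the identity holds for all $z\notin J$. Put $t^2=\Sigma_{22}(J)$ with $t\ge0$. Since $\hat\Delta$ is not constant, $t>0$.

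Let $G(z)$ be the symmetric matrix with diagonal entries $F_{11},F_{22}$ and off-diagonal entry $F_{12}+\rho/2$. In the upper half plane, $\operatorname{Im}G$ is positive semidefinite.

Let $U$ be either diagonal entry, and put $S=\det G/U$. Then $S=w^*Gw$ for a suitable vector $w$. For example, if $U=G_{11}$, take $w=(-G_{12}/U,1)^T$. Hence $\operatorname{Im}S\ge0$. At infinity $S$ is asymptotic to a positive multiple of $z$, so in fact $\operatorname{Im}S>0$. Thus $U$, $S$ and $M$ all have arguments in $(0,\pi)$ in the upper half plane, and $Q$ omits $(-\infty,0]$ there.

From $US=\rho^2M^2Q/4$ we obtain, with principal values,
$$\arg U+\arg S=2\arg M+\arg Q .$$
Indeed, both sides are continuous, they agree modulo $2\pi$, and both tend to $\pi$ as $z\to i\infty$.

Let $z$ approach an interior point of $J$ that is neither a zero nor a pole of $M$. Then $\arg Q\to0$, and $\arg M$ tends to $0$ or to $\pi$. The last equation forces $\arg U$ to have the same limit as $\arg M$. At real points outside $J$, the functions $U$ and $M$ are real and have the same sign.

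So $\arg U-\arg M$ is a bounded harmonic function whose boundary limit is zero except at finitely many points. It therefore vanishes, and $U/M$ is constant. Comparing at infinity gives $F_{11}=M$ and $F_{22}=t^2M$.

It follows that $\Sigma$ is carried by the $\lambda_j$, so $F_{12}$ is rational. Moreover
$$\big(F_{12}+\rho/2\big)^2=\frac{\rho^2M^2}{4}\Big((1+r^2-z)^2-4r^2+\frac{4t^2}{\rho^2}\Big).$$
The last factor must be the square of a rational function, and hence $t=r\rho$. The behavior at infinity fixes the sign:
$$F_{12}+\rho/2=\tfrac12\rho(1+r^2-z)M .$$
Thus $F_{12}$ and $F_{22}$ are $\rho$ and $\rho^2$ times the corresponding functions of the model. By Lemma 3.2(b), those two functions have the same positive value at $z=0$. The condition $F_{12}(0)=F_{22}(0)$ now gives $\rho=1$. ///

**Corollary 4.5** Given $K\ge1$ and $\tau>0$, there is $\delta_1>0$ for which the following holds in every dimension. Let $A$ be symmetric with spectrum in $J$. Let vectors $g_0,\dots,g_N$ and numbers $\rho_0,\dots,\rho_{N-1}$ satisfy, for $0\le j<N$,
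$$g_j\ne0,\qquad |g_{j+1}|\le K|g_j|,\qquad K^{-1}\le\rho_j/|g_j|^2\le K,$$
$$|g_{j+1}^TA^{-1}y_j|\le\delta_1|g_j|^2,\qquad \|\Delta_j-\hat\Delta\|\le\delta_1 ,$$
where $y_j=g_{j+1}-g_j$. Suppose that (2.3) holds with residual at most $\delta_1$ at the indices $1,\dots,N-1$. Then
$$\Big|\frac{|g_N|}{|g_{N-1}|}-r\Big|\le\tau,\qquad |g_N^TA^{-1}y_j|\le\tau|g_N|^2\quad(0\le j<N).$$

**Proof:** Suppose not, and take a sequence of counterexamples with $\delta_1\to0$ and $|g_0|=1$. Along a subsequence, the numbers $\rho_j/|g_j|^2$ converge, and the spectral measures of the pairs $(g_j,g_{j+1})/|g_j|$ converge weakly on $J$.

Lemma 4.4 applies to the limits. So $\rho_j/|g_j|^2\to1$, and each measure tends to that of $(\hat g_0,\hat g_1)$. In particular $|g_{j+1}|/|g_j|\to r$. Equation (2.3) becomes
$$g_{j+1}=\big((1+r^2)I-A\big)g_j-r^2g_{j-1}+o(1).$$

The model satisfies this recurrence exactly. Hence $g_j=p_j(A)g_0+q_j(A)g_1+o(1)$, with the same fixed polynomials $p_j,q_j$ as in the model. Every $g_i^TA^{-1}g_j$ therefore tends to its model value. By Lemma 3.2(b), $g_N^TA^{-1}y_j\to0$, while $|g_N|\to r^N$. This is a contradiction. ///

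## CHAPTER V. LOCAL STABILITY

We now combine two estimates. While the recent gradients are nearly orthogonal, $\Delta_k$ is nearly conserved, and this keeps the iteration close to the model. While the iteration is close to the model, the loss of orthogonality contracts.

**Theorem 5.1** Given $m$, $r$, $\Gamma$ and $\tau>0$, there is $\delta>0$, independent of $n$, with the following property. Identify the model space isometrically with a subspace $V$ of $\mathbb R^n$, and assume:

1. $f\in C^2$ has minimizer $0$, and all its Hessians have spectrum in $J$.
2. $A=\nabla^2f(0)$ satisfies $|Ax-\hat Ax|\le\delta|x|$ on $V$, and $\|\nabla^2f(x)-A\|\le\delta|x|$ for $|x|\le1/\delta$.
3. $|x_k-\hat x_k|\le\delta$ for $0\le k\le4m$.
4. For $k\ge m$, $s_k$ is an L-BFGS step with the pairs $k-m,\dots,k-1$, and $\sum_{k\ge m}|\mu_k|\le\delta$.

Then the iteration does not terminate, $\sum_{k\ge m}\varepsilon_k<\infty$, and for all $j\ge0$
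$$\Big|\frac{|g_{j+1}|}{|g_j|}-r\Big|\le\tau. \tag{5.2}$$

**Proof:** We may decrease $\tau$, so assume $\tau\le\frac12\min(r,1-r)$. Put $r_1=(1+r)/2$ and
$$\eta_j=\delta r_1^{\,j}+\sum_{i=j-m}^j|\mu_i|\qquad(j\ge2m).$$
Then $\sum_j\eta_j=O(\delta)$.

By assumptions 2 and 3, $g_j=\hat g_j+O(\delta)$ for $j\le4m$. Hence (5.2) holds for $j<4m$ if $\delta$ is small. Also $\varepsilon_j=O(\delta)$ for $m\le j\le4m$, and $\|\Delta_{2m-1}-\hat\Delta\|=O(\delta)$.

*Induction hypothesis.* Let $k\ge4m$. Assume (5.2) for $j<k$, and assume
$$\varepsilon_j\le\sum_{l=1}^m\Big(\frac{\varepsilon_{j-l}}{2m}+K_1\eta_{j-l}\Big)\qquad(4m<j\le k). \tag{5.3}$$
The constant $K_1$ will be fixed in Part 3. Summing (5.3) gives
$$\sum_{j=m}^k\varepsilon_j=O\big((1+K_1)\delta\big), \tag{5.4}$$
uniformly in $k$.

*Part 1: conservation.* By (5.2), $|g_j|=O(r_1^{\,j})$ for $j\le k$. By strong convexity and (2.1), the same bound holds for $|x_j|$ and $|x_{j+1}|$. For small $\delta$, assumption 2 then gives $|y_j-As_j|=O(\delta r_1^{\,j})|s_j|$.

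So Lemmas 2.4 and 4.2 apply at each index $2m\le j\le k$, with $c=r/2$ and $\eta=O(\eta_j)$. Adding the changes in $\Delta$ and using (5.4), we get
$$\|\Delta_j-\hat\Delta\|=O\big((1+K_1)\delta\big)\qquad(2m\le j\le k).$$
The residuals of (2.3) obey the same bound. Moreover
$$g_{j+1}^TA^{-1}y_j=g_{j+1}^Ts_j+O(\delta)|g_j|^2=O(\delta)|g_j|^2 .$$

*Part 2: closeness to the model.* If $\delta$ is small enough in terms of $\tau$ and $K_1$, Corollary 4.5 applies to $g_{k+1-2m},\dots,g_{k+1}$, with $K$ taken from (2.1). It gives (5.2) for $j=k$. It also gives
$$|g_{k+1}^Ts_i|=O(\tau+\delta)\,|g_{k+1}|^2\qquad(k+1-2m\le i\le k). \tag{5.5}$$

*Part 3: contraction.* Let $k+1-m\le j\le k$. By Lemma 2.4(b) at the index $j$,
$$g_{k+1}^Tg_j=\sum_{i=j-m}^jc_{ji}\,g_{k+1}^Ts_i+O(\eta_j)|g_{k+1}|^2 .$$
The terms with $i\ge k-m$ are $O(\eta_k)|g_{k+1}|^2$, by Lemma 2.4(a) at the index $k$. In the remaining terms, $k+1-2m\le i\le k-m-1\le j-2$. For these $c_{ji}=O(\varepsilon_j)$, and (5.5) applies. Therefore
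$$\varepsilon_{k+1}\le K_2\sum_{j=k+1-m}^k\big((\tau+\delta)\varepsilon_j+\eta_j\big),$$
where $K_2$ depends only on $m$, $r$ and $\Gamma$.

Take $K_1=K_2$. Next take $\tau\le1/(4mK_2)$. Finally take $\delta\le\tau$ as small as was required above. None of these choices depends on $k$ or $n$, and they give (5.3) for $j=k+1$. The induction holds, and (5.4) shows that $\sum\varepsilon_k<\infty$. ///

## CHAPTER VI. RATES OF CONVERGENCE

It remains to reach the model from an ordinary start, with no pairs stored. Two iterations are enough. We denote by $\|\cdot\|_{C^3}$ the supremum over $\mathbb R^n$ of the norms of the derivatives of orders one to three.

**Theorem 6.1** Let $m\ge1$, let $\kappa>1$ and $r$ satisfy (1.3), and let $\Gamma$ and $0<\tau<1$ be given. There is $\delta_0>0$ with the following property.

Let $A$ be a symmetric matrix, of any order $n$, whose spectrum lies in $[1,\kappa]$ and meets every subinterval of $[1,\kappa]$ of length $\delta_0$. Then there are a function $f_0\in C^\infty$ equal to $\frac12x^TAx$ near the origin, a point $\bar x$, and $\sigma>0$, such that whenever
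$$f\in C^3,\qquad\|f-f_0\|_{C^3}\le\sigma,\qquad |x_0-\bar x|\le\sigma,\qquad \sum_k|\mu_k|\le\sigma,$$
the following hold.

(a) $(1-\tau)I\le\nabla^2f\le(\kappa+\tau)I$ everywhere.

(b) L-BFGS, started at $x_0$ with an empty memory and using any $\gamma_k\in\Gamma$, satisfies $\varepsilon_k\to0$ and
$$r-\tau\le\frac{|g_{k+1}|}{|g_k|}\le r+\tau\qquad\text{for all }k\ge2 .$$

For every $n\ge4m$, the same conclusion holds for at least one matrix $A$ of order $n$ with spectrum in $[1,\kappa]$.

**Proof:** *Part 1: scaling.* By (1.3) and Lemma 3.3,
$$\frac{\lambda_{\max}}{\lambda_{\min}}\le\kappa<\frac{(1+r)^2}{(1-r)^2}.$$
So there is $a>0$ such that the interval $[a,a\kappa]$ contains all the $\lambda_j$ and lies in the interior of $J$. Multiplying $f$ by $a$ and $\Gamma$ by $1/a$ does not change the iterates. We therefore work with $[a,a\kappa]$ in place of $[1,\kappa]$. Let $\delta$ be given by Theorem 5.1.

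If $\delta_0$ is small, we can assign to each $\lambda_j$ its own two eigenvalues of $A$ at distance $O(\delta_0)$. Their eigenvectors identify the model space with a subspace $V$ on which $|Ax-\hat Ax|=O(\delta_0)|x|$. For the last sentence of the theorem, take instead an $A$ that agrees with $\hat A$ on a subspace $V$ and equals $aI$ on $V^\perp$.

*Part 2: the function.* Let $\Pi=[\hat g_0,\hat s_{-1}]$. This plane contains $\hat s_0$. Let $B$ be the symmetric matrix that equals the compression of $\hat A$ on $\Pi$ and equals $aI$ on $\Pi^\perp$. Its spectrum lies in $[a,a\kappa]$.

Take a smooth $\psi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix $\ell\ge2/\delta+\sup_{k\ge0}|\hat x_k|+1$, and define
$$\psi(x)=\psi_0\Big(\frac{\log(|x|/\ell)}{T}\Big),\qquad f_0(x)=\frac{1-\psi(x)}2\,x^TAx+\frac{\psi(x)}2\,(x-\hat x_0)^TB(x-\hat x_0).$$
Here $|\nabla\psi|=O(1/(T|x|))$ and $\|\nabla^2\psi\|=O(1/(T|x|^2))$. For $|x|\ge\ell$, the two quadratics differ by $O(|x|^2)$ and their gradients by $O(|x|)$. Hence
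$$\nabla^2f_0=(1-\psi)A+\psi B+O(1/T).$$
Fix $T$ so large that all these Hessians have spectrum in a compact subset of the interior of $J$, and satisfy the scaled form of (a) with room to spare.

*Part 3: the first two steps.* In this proof we number the iterates from $-2$. For now we use $f_0$ and exact searches.

The vector $\hat s_{-1}$ is not an eigenvector of $B$, because $\hat g_0^T\hat s_{-1}=0$ while $\hat g_0^TB\hat s_{-1}=\hat g_0^T\hat y_{-1}=1$. So $B\hat s_{-1}$ is not an eigenvector either. Take $0\ne v\in\Pi$ orthogonal to $B\hat s_{-1}$. Then $(B\hat s_{-1})^TBv\ne0$. Consequently there is $\beta\neq0$ for which $w=-\hat s_{-1}+\beta v$ satisfies $Bw\perp B\hat s_{-1}$. That is, $Bw$ is parallel to $v$.

Let $\bar x=x_{-2}=\hat x_0+tw$. Take $t$ so large that $\psi=1$ near this point and near $\hat x_0-t\hat s_{-1}$. The first direction is parallel to $v$. The gradient at $\hat x_0-t\hat s_{-1}$ is orthogonal to $v$, so by convexity $x_{-1}=\hat x_0-t\hat s_{-1}$.

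The second direction lies in $\Pi$ and is orthogonal to $y_{-2}$, which is parallel to $Bv$. So it is parallel to $\hat s_{-1}$. Since $\hat g_0^T\hat s_{-1}=0$, the search along it ends at a point $x_0=\hat x_0+O(\delta_0)$, in the region where $\psi=0$.

The update (1.1) does not change when $s$ and $y$ are multiplied by a common factor. Up to such factors, the first two pairs are
$$(v,\,Bv)\qquad\text{and}\qquad(\hat s_{-1},\,B\hat s_{-1})+O(1/t).$$

*Part 4: the next $4m$ steps.* Consider first the limiting data, in which the terms $O(\delta_0)$ and $O(1/t)$ are absent. Then $H_0\hat g_0$ lies in $\Pi$ and is orthogonal to $B\hat s_{-1}$. The same is true of $\hat s_0$, since $\hat s_0^TB\hat s_{-1}=\hat y_0^T\hat s_{-1}=0$. Hence $x_1=\hat x_1$.

For $1\le k<m$, Lemma 3.2 shows that $\hat g_k$ is orthogonal to $\Pi$. So the first two pairs have no effect on $H_k\hat g_k$. For $k\ge m$ they are no longer stored. By Lemma 3.2(d), $x_k=\hat x_k$ for all $k\ge0$, whatever the $\gamma_k$.

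The points $x_1,\dots,x_{4m}$ are computed from the data by a bounded number of sums, products, and divisions by quantities bounded away from zero. For the actual data we therefore have
$$|x_k-\hat x_k|=O(\delta_0+1/t)\qquad(0\le k\le4m),$$
with a constant independent of $n$ and of the $\gamma_k$. Choose $\delta_0$ and then $t$ so that this bound is less than $\delta/2$, and so that $|Ax-\hat Ax|\le\frac\delta2|x|$ on $V$.

*Part 5: perturbation.* As $\sigma\to0$, the minimizer $x^*$ of $f$ tends to $0$, and $\nabla^2f(x^*)$ tends to $A$. The iterates up to $x_{4m}$ depend continuously on the function, the starting point and the $\mu_k$, uniformly for $\gamma_k\in\Gamma$. On $|x|\le\ell$ the third derivative of $f$ is at most $\sigma$.

So for small $\sigma$, statement (a) holds, and all the assumptions of Theorem 5.1 hold once $x^*$ is translated to the origin. That theorem gives (b). ///

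For $\kappa\ge25m^2$, take $r=1-8m/\kappa$ and $\tau=m/\kappa$. We obtain an open set of problems on which $|g_{k+1}|\ge(1-9m/\kappa)|g_k|$ for all $k\ge2$. As $\epsilon\to0$, L-BFGS needs order $(\kappa/m)\log(1/\epsilon)$ iterations on each of them to reach $|g_k|\le\epsilon$. Hence a memory of order at least $\sqrt\kappa$ is necessary if an asymptotic factor $1-c/\sqrt\kappa$ is to hold, in all dimensions, even on a dense set of problems.

In these runs $\varepsilon_k\to0$. By Lemma 2.4(b), all stored pairs but the newest are then asymptotically idle. For runs of this kind, the order $m/\kappa$ in (1.3) cannot be improved. The proof adapts Nemirovski's summation argument, which is recalled in [8].

**Proposition 6.2** Let $f\in C^2$ be strongly convex with bounded Hessians. Let $A=\nabla^2f(x^*)$ have spectrum in $[1,\kappa]$, where $\kappa\ge m^2$. Suppose that L-BFGS converges to $x^*$ with $\mu_k\to0$, $\varepsilon_k\to0$ and $|g_{k+1}|\ge c|g_k|>0$. Then
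$$\limsup_k|g_k|^{1/k}\le1-\frac{m}{8\kappa}.$$

**Proof:** Let $x^*=0$ and $E_j=x_j^TAx_j$. Lemma 2.4 applies with $\eta\to0$. For $k\le j<k+m$ we have, up to errors $o(E_k)$,
$$E_j=g_j^Tx_k,\qquad E_j-E_{j+1}=\rho_j,\qquad |g_j|^2\le\kappa\rho_j .$$
The last relation is obtained by multiplying (2.3) by $g_j^T$.

These $m$ gradients are asymptotically orthogonal, and $|x_k|^2\le E_k$. Summing the first relation over $j$ therefore gives
$$mE_{k+m}\le\big(\kappa(E_k-E_{k+m})E_k\big)^{1/2}+o(E_k).$$
So $q=E_{k+m}/E_k$ satisfies $m^2q^2\le\kappa(1-q)+o(1)$. Whether or not $q\le\frac12$, it follows that $q\le1-m^2/(4\kappa)+o(1)$. Taking the root of order $2m$ completes the proof. ///

## CHAPTER VII. QUADRATICS IN $m+2$ VARIABLES

In this chapter $f(x)=\frac12x^TAx$ with $A$ positive definite, and all searches are exact.

### A. The BFGS Update

By Lemma 2.4 with $\eta=0$, any $m+1$ consecutive steps are conjugate, and the next gradient is orthogonal to all of them. This holds whatever pairs were stored at the beginning. So the method terminates if $n\le m+1$.

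Let $n=m+2$. Then the vectors
$$A^{1/2}s_{k-m-1},\ \dots,\ A^{1/2}s_{k-1},\ A^{1/2}x_k,$$
once normalized, are the columns $u_0,\dots,u_m,e$ of an orthogonal matrix. We call this matrix a *conjugate state*. Conversely, every orthogonal matrix defines a point and a memory from which the method can be run.

**Theorem 7.1** Let $n=m+2$, and let $A$ not be a multiple of $I$. From almost every conjugate state, with respect to Haar measure, L-BFGS does not terminate, and $\lim_k|x_k|^{1/k}$ exists and lies in $(0,1)$.

**Proof:** We ignore the signs of the columns. Let $P$ be the compression of $A$ to the plane $[u_0,e]$, and let $W$ be a rotation of this plane through a right angle.

By Lemma 2.4, $A^{1/2}s_k$ is parallel to the projection of $Ae$ on this plane, that is, to $Pe$. So the new last column is parallel to $WPe$. The norm $|A^{1/2}x_k|$ is multiplied by
$$\phi=\frac{|u_0^TAe|}{\big((u_0^TAe)^2+(e^TAe)^2\big)^{1/2}} .$$

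The linear map $WP/\sqrt{\det P}$ preserves both area and the quadratic form of $P$. Let $\theta$ be the angle of $e$ in the plane. The measure $d\theta/(e^TAe)$ is proportional to the area of sectors of the ellipse $x^TPx\le1$, so this map preserves it.

The rest of the step is a permutation of the first $m+1$ columns. Hence the iteration preserves the finite measure that has density $1/(e^TAe)$ with respect to Haar measure.

The polynomial $u_0^TAe$ does not vanish identically on either component of the orthogonal group. So $\log\phi$ is integrable, and almost no orbit meets the set $\phi=0$. Also $\log\phi$ is bounded above by a negative constant. By Birkhoff's ergodic theorem, its averages along almost every orbit have a finite negative limit. ///

### B. The DFP Update

Now replace (1.1) by
$$H_+=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{\rho}.$$
For $m=1$ we obtain the memoryless DFP method of [1, Chapter IV]. Limited memory DFP is known to lack quadratic termination [4]. We show that it also loses the conjugate gradient rate, from an ordinary start on an exact quadratic.

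**Theorem 7.2** Let $D$ be positive definite of order $m+1$, and let $v,Dv,\dots,D^mv$ be linearly independent. Let $A=\operatorname{diag}(\lambda,D)$. Start limited memory DFP, with an empty memory and any positive $\gamma_k$, at the point whose gradient is $(1,v)$. There is $c=c(D,v)>0$ such that, for all sufficiently small $\lambda>0$,
$$f(x_k)\ge\tfrac12f(x_0)\qquad\text{for }0\le k\le c/\lambda .$$

If the eigenvalues of $D$ are distinct, the assumption holds for almost every $v$. On the same problem L-BFGS terminates in at most $m+2$ steps.

**Proof:** Constants in this proof depend on $D$ and $v$.

Suppose the stored steps are conjugate and orthogonal to $g_k$. Applying the updates in turn gives
$$H_k=\gamma_kP_k+\sum_i\frac{s_is_i^T}{\rho_i},$$
where $P_k$ is the orthogonal projector onto the complement of the stored $y_i$. So $s_k$ is parallel to $p_k=P_kg_k$ and is conjugate to the stored steps. The gradient $g_{k+1}$ is orthogonal to these steps and to $s_k$. By induction, all this holds at every iteration.

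For $k>m$, the vector $p_k$ lies in $[g_k,y_{k-m},\dots,y_{k-1}]$. Each of these vectors is orthogonal to $s_{k-m-1}$. Thus
$$s_k^TAs_j=0\quad(k-m\le j<k),\qquad s_k^Ts_{k-m-1}=0. \tag{7.3}$$

For $k\le m$, $p_k$ is the component of $g_0$ orthogonal to $[Ag_0,\dots,A^kg_0]$. As $\lambda\to0$ it tends to a vector $(1,\bar v_k)$, and $\bar v_k\ne0$ by the independence assumption. Each of these steps lowers $f$ by $|p_k|^4/(2p_k^TAp_k)=O(1)$, whereas $f(x_0)\ge1/(2\lambda)$. So each lowers $f$ by a fraction $O(\lambda)$.

Put $b=\max_{k\le m}\big|\log|\bar v_k|\big|$, and let $k>m$. Assume that for $k-m-1\le j<k$ the step $s_j$ is parallel to $(1,v_j)$, with $\big|\log|v_j|\big|\le b+2$. By conjugacy, $v_i^TDv_j=-\lambda$ for distinct $i,j$ in this range.

For a vector $(1,v_k)$, the conditions (7.3) read
$$v_k^TDv_j=-\lambda\quad(k-m\le j<k),\qquad v_k^Tv_{k-m-1}=-1 .$$
Write this system in the basis $v_{k-m-1},\dots,v_{k-1}$. Up to $O(\lambda)$ it is triangular, with diagonal entries bounded away from zero. It therefore has a bounded inverse. Hence $s_k$ is parallel to $(1,v_k)$, where
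$$v_k=-\frac{v_{k-m-1}}{|v_{k-m-1}|^2}+O(\lambda). \tag{7.4}$$
In particular $\big|\log|v_k|\big|\le\big|\log|v_{k-m-1}|\big|+O(\lambda)$. So the assumption persists for $k\le c/\lambda$ if $c$ is small.

By (7.4), $(1,v_k)$ differs from a multiple of $s_{k-m-1}$ by a vector $d=(O(1),O(\lambda))$. For this vector $d^TAd=O(\lambda)$. Since $g_k^Ts_{k-m-1}=0$,
$$f(x_k)-f(x_{k+1})=\frac{(g_k^Td)^2}{2(\lambda+v_k^TDv_k)}\le\frac{d^TAd}{v_k^TDv_k}\,f(x_k)=O(\lambda)f(x_k).$$
Decreasing $c$ if necessary, we obtain the result. ///
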